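# THE OPTIMAL ANTENNA THRESHOLD FOR CONVEX-HULL DETECTION OF EQUIPROBABLE SYMBOLS OVER WIDELY LINEAR MIMO CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex MIMO detector estimates $n$ symbols from $m$ observations by least squares over a convex relaxation of the constellation. The ratio $m/n$ that it needs is known for i.i.d. Gaussian channels. We find the smallest ratio that permits stable recovery over *all* widely linear (real-linear) channels. The symbols are i.i.d., and the planar relaxation either is a polygon with equally likely vertices or has no symbol at a corner. This covers the convex hull of every non-collinear equiprobable constellation, and the circular relaxation of PSK. The optimum is the Gaussian threshold with one arithmetic mean replaced by a harmonic mean. Hence the Gaussian threshold is optimal for equiprobable square QAM and even PSK, and suboptimal for every odd PSK. For convex-hull detection of 3-PSK, the ratio drops from $5/12$ to $1/3$. Widely linear block precoders approach the optimum on the Rayleigh channel. For odd PSK, complex-linear precoders also beat the Gaussian threshold, although we do not determine their exact limit.

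## 1. INTRODUCTION

A MIMO receiver observes $\mathbf y=\mathbf A\mathbf x_0+\mathbf z\in\mathbb C^m$ and must identify a word $\mathbf x_0\in\mathcal D^n$, where $\mathcal D\subset\mathbb C$ is a finite constellation. Exhaustive search is too expensive for large $n$. A standard substitute solves a least-squares problem over $\mathbf S^n$, for a convex set $\mathbf S\supset\mathcal D$, and rounds the result.

On i.i.d. Gaussian channels this detector is well understood [1–3]. Abbasi, Salehi and Hassibi [1] obtained the ratio $m/n$ needed at high SNR for complex constellations. For $N$-PSK it is $3/4$ when $\mathbf S$ is the disc and $3/4-1/N$ when $\mathbf S$ is the convex hull. Such thresholds are statistical dimensions [4], and they persist across many random ensembles [5]. But the effective channel is partly a design choice: a linear dispersion code [6], for example, applies a real-linear map to the symbols. Are the thresholds of [1] limits of convex detection, or only of random channels?

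Earlier work answers this in special cases. For cubes and other zonotopes, recoverable vertices correspond to regions of a hyperplane arrangement, and all generic matrices perform alike [7–10]. For nonnegative sparse vectors, Vandermonde matrices beat random ones [11] and are optimal by the upper bound theorem [12]. For a polygon with $N$ equiprobable vertices, one must count the vertices of a Minkowski sum of its linear images. The sharp general bounds for Minkowski sums [13–15] ignore the shape of the polygon and give the necessary ratio $(1-1/N)/2$. This settles triangles, but stays far below $3/4$ for large PSK constellations.

Our main result is a closed formula for the optimal ratio for stable recovery over all widely linear channels. It holds whenever $\mathbf S$ is a polygon with equally likely vertices or has no symbol at a corner, and it locates the optimal number of antennas to within $O(\sqrt n)$. The main new ingredient is the converse for asymmetric constellations. It combines a leave-out identity, in the spirit of the sampling lemma [16], with a reflection of the least-squares error. The reflection plays the part that the Dehn–Sommerville relations play in [12] and in its continuous analogue [17].

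## 2. PROBLEM SETUP

**Notations** The imaginary unit is $j$. We identify $\mathbb C$ with $\mathbb R^2$, with $\langle a,b\rangle=\mathrm{Re}(\bar ab)$. A *widely linear* map $\mathbb C^n\to\mathbb C^m$ is an arbitrary real $2m\times2n$ matrix. The polar of a cone $T$ is $T^\circ$. For $b\ne0$, $\mathbf S[b]$ is the set of maximizers of $\langle\cdot,b\rangle$ over $\mathbf S$. The harmonic mean is $\mathrm{hm}(p,q)=2pq/(p+q)$.

**Setup** The entries of $\mathbf x_0$ are independent copies of a random variable $X$ with finite support $\mathcal D$. The set $\mathbf S\supset\mathcal D$ is compact and convex, with nonempty interior. The channel $\mathbf A$ is widely linear, known to the receiver, and independent of $\mathbf x_0$.

**Estimator** The detector computes
$$\tilde{\mathbf x}\in\arg\min_{\mathbf x\in\mathbf S^n}\|\mathbf y-\mathbf A\mathbf x\| \tag{1}$$
and rounds each entry to a nearest symbol. The expected fraction of wrong symbols is $P_e$.

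**Stable recovery** We say that $\mathbf A$ *stably recovers* $\mathbf x_0$ if, for some finite $K$, every minimizer satisfies $\|\tilde{\mathbf x}-\mathbf x_0\|\le K\|\mathbf z\|$ for every $\mathbf z$.

Let $T_x$ be the closed cone generated by $\mathbf S-x$. It is the plane, a half-plane or a wedge, and in the last case $x$ is a *corner*. Write $T_i=T_{x_{0,i}}$ and $\mathbf T=T_1\times\dots\times T_n$. Stable recovery is equivalent to
$$\ker\mathbf A\cap\mathbf T=\{0\}. \tag{2}$$
Indeed, by compactness, (2) means that $\|\mathbf x-\mathbf x_0\|\le K\|\mathbf A(\mathbf x-\mathbf x_0)\|$ on $\mathbf S^n$ for some $K$. This is sufficient because $\|\mathbf A(\tilde{\mathbf x}-\mathbf x_0)\|\le\|\mathbf z\|$. It is necessary because one may take $\mathbf z=\mathbf A(\mathbf x-\mathbf x_0)$. For a polygon $\mathbf S$, (2) simply says that $\mathbf x_0$ is the only noiseless solution of (1).

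We write $P_{\rm rec}(\mathbf A)$ for the probability of (2).

**Assumptions** Throughout, one of the following holds.

* **(A1)** $\mathbf S$ is a polygon whose vertices all have the same probability $\kappa>0$.
* **(A2)** No symbol is a corner of $\mathbf S$. In this case we put $\kappa=0$.

The probabilities of the other symbols are arbitrary.

**Directional profile** Call $w\in\mathbb C\setminus\{0\}$ *generic* if it is not parallel to a boundary ray of any $T_x$, $x\in\mathcal D$. Define
$$\rho(w)=\mathbb P(w\in T_X),\qquad \iota=\mathbb P(X\in\operatorname{int}\mathbf S).$$
For generic $w$, and for nonzero orthogonal $a,b$, the assumptions give
$$\mathbb P(jw\in T_X^\circ)=\kappa,\qquad \rho(w)+\rho(-w)=1+\iota-2\kappa=:r, \tag{3}$$
$$\mathbb P(a\in T_X,\ b\in T_X^\circ)=\mathbb P(X\in\mathbf S[b])-\kappa. \tag{4}$$

To see this, note that $b\in T_x^\circ$ means $x\in\mathbf S[b]$. The set $\mathbf S[jw]$ is a single vertex under (A1), and contains no symbol under (A2). Next, $T_x$ contains both of $\pm w$ if $x$ is interior, neither if $x\in\mathbf S[\pm jw]$, and exactly one otherwise. This proves (3). Finally, every symbol of $\mathbf S[b]$ has $a\in T_x$, except, under (A1), the vertex farthest in direction $a$. This proves (4).

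Let $\rho_+$ and $\rho_-$ be the largest and smallest values of $\rho$ over generic directions. By (3), $\rho_++\rho_-=r>0$.

### 2.1. Modulations

**$N$-PSK Constellation:** The symbols are the equiprobable $N$-th roots of unity, with $N\ge3$. Following [1], the circular relaxation (CR) uses the unit disc and the convex hull relaxation (CHR) uses $\mathrm{conv}\,\mathcal D$. They satisfy (A2) and (A1), respectively.

**$N^2$-QAM Constellation:** The symbols are equiprobable on a square $N\times N$ grid, with $N\ge2$. The box relaxation is the convex hull and satisfies (A1).

## 3. MAIN RESULT

The statistical dimension of a polyhedral cone is the mean dimension of the face onto which a standard Gaussian vector projects [4]. By (3), its average over $T_X$ is $2\delta_{\rm G}$, where
$$\delta_{\rm G}=\frac12\Big(1-\kappa+\frac{\rho_++\rho_-}{2}\Big)=\frac34+\frac\iota4-\kappa. \tag{5}$$
This is the threshold for a real i.i.d. Gaussian matrix [4], and it reproduces the values found in [1] for complex ones. The threshold of the best channel turns out to be
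$$\delta_{\rm opt}=\frac12\big(1-\kappa+\mathrm{hm}(\rho_+,\rho_-)\big)=\delta_{\rm G}-\frac{(\rho_+-\rho_-)^2}{4(\rho_++\rho_-)}. \tag{6}$$

**Theorem 3.1.** *(Optimal number of antennas) Assume (A1) or (A2). Let $n\ge1$ and $0<\epsilon\le1$.*

*(a) If $m\le n(\delta_{\rm opt}-\epsilon)$, then every widely linear $\mathbf A:\mathbb C^n\to\mathbb C^m$ has*
$$P_{\rm rec}(\mathbf A)\le3e^{-n\epsilon^2/2}.$$

*(b) If $m\ge n(\delta_{\rm opt}+\epsilon)+3$, then the explicit widely linear channel (14) has*
$$P_{\rm rec}(\mathbf A)\ge1-2e^{-n\epsilon^2/2}.$$

Part (a) requires no power constraint or general position, and it includes all complex-linear channels. The channel in part (b) is badly conditioned. The next theorem shows that the threshold can also be approached with noise amplification that stays bounded as $n$ grows.

**Theorem 3.2.** *(Noisy detection) Assume (A1) or (A2).*

*(a) Let $\delta>\delta_{\rm opt}$. There are a block length $n_0$, an invertible widely linear $\mathbf V:\mathbb C^{n_0}\to\mathbb C^{n_0}$ with $\|\mathbf V\|\le1$, and constants $C,c>0$ with the following property. Let $n$ be a multiple of $n_0$, let $m=\lceil\delta n\rceil$, and let*
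$$\mathbf A=\mathbf G\,\mathrm{diag}(\mathbf V,\dots,\mathbf V),$$
*where $\mathbf G\in\mathbb C^{m\times n}$ has i.i.d. $\mathcal N_{\mathbb C}(0,1/n)$ entries. With probability at least $1-Ce^{-cn}$, every minimizer of (1) satisfies $\|\tilde{\mathbf x}-\mathbf x_0\|\le C\|\mathbf z\|$ for every $\mathbf z$. For i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2)$ noise,*
$$P_e\le C(\sigma^2+e^{-cn}).$$

*(b) Let $\delta<\delta_{\rm opt}$ and let $\mathbf S$ be a polygon. There are $\gamma,C,c>0$ such that the following holds for every widely linear $\mathbf A$ with $m\le\delta n$, with probability at least $1-Ce^{-cn}$. For every $\mathbf z$, some minimizer of (1) has at least $\gamma n$ entries on edges that do not contain the transmitted symbol.*

For PSK and QAM, each of the entries in (b) is a symbol error. The constants in (a) depend on $\delta$, $\mathbf S$ and the law of $X$, and we have not optimized them.

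**Remark 1.** (When Gaussian channels are optimal) By (3) and (6), $\delta_{\rm opt}=\delta_{\rm G}$ exactly when $\rho$ is constant on generic directions. As $w$ turns counterclockwise through a direction $a$, (4) shows that $\rho$ jumps by $\mathbb P(X\in\mathbf S[-ja])-\mathbb P(X\in\mathbf S[ja])$. So the Gaussian threshold is optimal if and only if every two opposite supporting lines of $\mathbf S$ carry equal probability.

### 3.1. $N$-PSK Constellation

A generic $w$ has negative inner product with $\lceil N/2\rceil$ or $\lfloor N/2\rfloor$ of the symbols. The same holds for the outer edge normals of the hull. For CR, $N\rho(w)$ is the number of such symbols. For CHR, it is the number of vertices between two such edges, which is one less than the number of those edges.

For even $N$, it follows that $\delta_{\rm opt}=\delta_{\rm G}$ under both relaxations. For odd $N$,
$$\delta_{\rm opt}^{\rm(CR)}=\frac34-\frac1{4N^2},\qquad \delta_{\rm opt}^{\rm(CHR)}=\frac34-\frac1N-\frac1{4N(N-2)}. \tag{7}$$

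**Complex-linear precoding** Part of this gain is available without conjugating any symbol.

**Theorem 3.3.** *(Complex-linear designs) For equiprobable $N$-PSK with $N\ge3$ odd, the conclusion of Theorem 3.2(a) holds with a complex-linear $\mathbf V$ for every $\delta>\delta_{\mathbb C}$, where*
$$\delta_{\mathbb C}^{\rm(CR)}=\frac34-\frac{7N^2+1}{4N^2(9N^2-1)},\qquad \delta_{\mathbb C}^{\rm(CHR)}=\frac34-\frac1N-\frac{7N-1}{12N^2(3N-5)}. \tag{8}$$

| Scheme | Gaussian, $\delta_{\rm G}$ | Complex-linear design, $\delta_{\mathbb C}$ | Widely linear optimum, $\delta_{\rm opt}$ |
|---|---|---|---|
| 3-PSK, CHR | 0.4167 | 0.3704 | 0.3333 |
| 5-PSK, CHR | 0.5500 | 0.5387 | 0.5333 |
| 3-PSK, CR | 0.7500 | 0.7278 | 0.7222 |

The best complex-linear threshold lies between the last two columns. We do not know its value.

**Remark 2.** (Stability matters for the disc) For even $N$, the $n/N$ additional antennas that CR needs in [1] are unavoidable for stable recovery. They can be avoided if only noiseless uniqueness is required. Section 4.3 gives a channel on which CR has a unique noiseless solution with high probability, at any ratio above $3/4-1/N$. No smaller ratio is possible, because the disc contains the hull.

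### 3.2. $N^2$-QAM and Other Constellations

For square QAM, $\kappa=1/N^2$ and $\iota=(1-2/N)^2$. Remark 1 applies and gives $\delta_{\rm opt}=\delta_{\rm G}=1-1/N$.

Asymmetry can give much larger gains than those in (7). Take $N\ge3$ equiprobable points on a semicircle, including its endpoints, and let $\mathbf S$ be their hull. The outer normal of the diameter is generic and lies in no $T_x$, so $\rho_-=0$. Thus $\delta_{\rm opt}=\frac12-\frac1{2N}$, whereas $\delta_{\rm G}=\frac34-\frac1N$.

## 4. PROOFS

### 4.1. A lower bound on the dimension of the optimal face

The converse rests on the following lemma, which is uniform over all choices of Euclidean metric.

**Lemma 4.1.** *Let $\mathbf B$ be an invertible real $2n\times2n$ matrix, and let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^{2n}$, independent of $\mathbf x_0$. Let $\mathbf w$ minimize $\|\mathbf g-\mathbf B\mathbf w\|$ over $\mathbf T$. Let $F=\prod_iF_i$ be the face of $\mathbf T$ whose relative interior contains $\mathbf w$. Then, for $0<\epsilon\le1$,*
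$$\mathbb P\big(\dim F\le2n(\delta_{\rm opt}-\epsilon)\big)\le3e^{-n\epsilon^2/2}.$$

*Proof.* Put $h=\mathrm{hm}(\rho_+,\rho_-)$ and $I_d=\{i:\dim F_i=d\}$. Then
$$\dim F=n+|I_2|-|I_0|.$$
We show that $|I_0|$ is close to $\kappa n$ and that $|I_2|$ is not much smaller than $hn$.

*Step 1: the law of the optimal face.* Consider the finitely many products $L=\prod_iL_i$ in which each $L_i$ is $\{0\}$, $\mathbb C$, or the span of a boundary ray of some $T_x$. Let $\mathbf w^L$ minimize $\|\mathbf g-\mathbf B\mathbf w\|$ over $L$, and put
$$\boldsymbol\lambda^L=\mathbf B^{\mathsf T}(\mathbf g-\mathbf B\mathbf w^L)\in L^\perp.$$
These two vectors are invertible linear images of the projections of $\mathbf g$ onto $\mathbf BL$ and $(\mathbf BL)^\perp$. They are therefore independent centered Gaussian vectors, with densities on $L$ and $L^\perp$. After discarding a null set, the following hold for every $L$ and $i$:

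* if $L_i=\mathbb C$, then $w_i^L$ is generic;
* if $L_i=\{0\}$, then $j\lambda_i^L$ is generic;
* if $L_i$ is a line, then $w_i^L$ and $\lambda_i^L$ are nonzero.

By the optimality conditions for cone-constrained least squares, $F$ then spans $L$ if and only if $w_i^L\in T_i$ and $\lambda_i^L\in T_i^\circ$ for all $i$. In that case $\mathbf w=\mathbf w^L$.

Write $\pi(a,b)=\mathbb P(a\in T_X,\ b\in T_X^\circ)$. Since the cones $T_i$ are independent,
$$\mathbb P(\operatorname{span}F=L\mid\mathbf g)=\prod_{i=1}^n\pi(w_i^L,\lambda_i^L). \tag{9}$$

*Step 2: leave-out identities.* Fix $J\subset\{1,\dots,n\}$ and replace $T_i$ by $\{0\}$ for $i\in J$. The multiplier $\boldsymbol\lambda'$ of this modified problem equals one of the vectors $\boldsymbol\lambda^L$ with $L_i=\{0\}$ on $J$. It is independent of $(T_i)_{i\in J}$. We have $J\subset I_0$ exactly when $\lambda_i'\in T_i^\circ$ for all $i\in J$. By (3), $\mathbb P(J\subset I_0)=\kappa^{|J|}$.

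This holds for every $J$, so $|I_0|$ is binomial with parameters $n$ and $\kappa$. Hoeffding's inequality gives
$$\mathbb P\big(|I_0|\ge n(\kappa+\epsilon/2)\big)\le e^{-n\epsilon^2/2}. \tag{10}$$
If $\rho_-=0$, then $h=0$ and (10) already proves the lemma. Assume from now on that $\rho_->0$.

Next replace $T_i$ by $\mathbb C$ for $i\in J$, and call the new minimizer $\mathbf w'$. It is independent of $(T_i)_{i\in J}$, and its entries on $J$ are generic. We have $J\subset I_2$ exactly when $w_i'\in T_i$ for all $i\in J$, and then $\mathbf w=\mathbf w'$. Given $\mathbf w'$, this event has probability $\prod_{i\in J}\rho(w_i')$. Hence the variables
$$\xi_i=\frac{h}{\rho(w_i)}\,\mathbb 1_{i\in I_2}$$
satisfy $\mathbb E\prod_{i\in J}\xi_i=h^{|J|}$ for every $J$.

Also $0\le\xi_i\le2$, because $h\le2\rho_-$. As in [18], convexity gives, for $t>0$,
$$\mathbb E\,e^{-t\sum_i\xi_i}\le\mathbb E\prod_i\Big(1+\frac{e^{-2t}-1}{2}\,\xi_i\Big)=\Big(1+\frac{e^{-2t}-1}{2}\,h\Big)^n.$$
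The right side is the Laplace transform of twice a binomial variable. The Chernoff–Hoeffding bound therefore yields
$$\mathbb P\Big(\sum_i\xi_i\le n(h-\epsilon)\Big)\le e^{-n\epsilon^2/2}. \tag{11}$$

*Step 3: reflection.* Define
$$Z=\prod_{i\in I_2}\frac{\rho(-w_i)}{\rho(w_i)}.$$
Consider the effect of changing the sign of $w_i^L$ in (9). A factor with $L_i=\{0\}$ is unchanged. By (4), so is a factor for which $L_i$ is a line. A factor with $L_i=\mathbb C$ changes from $\rho(w_i^L)$ to $\rho(-w_i^L)$.

Moreover, $(-\mathbf w^L,\boldsymbol\lambda^L)$ has the same law as $(\mathbf w^L,\boldsymbol\lambda^L)$. Therefore
$$\mathbb EZ=\sum_L\mathbb E\prod_i\pi(-w_i^L,\lambda_i^L)=\sum_L\mathbb E\prod_i\pi(w_i^L,\lambda_i^L)=1.$$
By Markov's inequality,
$$\mathbb P(\log Z\ge n\epsilon)\le e^{-n\epsilon}. \tag{12}$$

*Step 4: the harmonic mean.* We claim that
$$|I_2|\ge\sum_i\xi_i-\tfrac12\max(\log Z,0). \tag{13}$$
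If $\rho_+=\rho_-$, then $\sum_i\xi_i=|I_2|$ and the claim holds. Otherwise put
$$\Lambda=\frac{\rho_++\rho_-}{\rho_+-\rho_-}\log\frac{\rho_+}{\rho_-}\ge2.$$
The function $y\mapsto y\log\frac{y}{r-y}$ is convex on $(0,r)$. It agrees with $\Lambda(y-h)$ at both $y=\rho_-$ and $y=\rho_+$. Consequently
$$\log\frac{y}{r-y}\le\Lambda\Big(1-\frac hy\Big)\qquad\text{for }\rho_-\le y\le\rho_+.$$
Take $y=\rho(w_i)$, so that $r-y=\rho(-w_i)$, and sum over $I_2$. This gives $-\log Z\le\Lambda(|I_2|-\sum_i\xi_i)$, which implies (13).

Outside the events in (10), (11) and (12), we conclude that
$$\dim F>n(1-\kappa+h-2\epsilon)=2n(\delta_{\rm opt}-\epsilon).$$
The three events have total probability at most $3e^{-n\epsilon^2/2}$. ∎

### 4.2. The converses

*Proof of Theorem 3.1(a).* Let $\mathbf P$ be the orthogonal projector onto the real row space of $\mathbf A$. Its rank is at most $2m$. Apply Lemma 4.1 with $\mathbf B=\mathbf P+\eta(\mathbf I-\mathbf P)$, where $\eta>0$.

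Fix a word that satisfies (2). There is a $K$, independent of $\eta$, with $\|\mathbf w\|\le K\|\mathbf P\mathbf w\|$ on $\mathbf T$. Let $F'$ be a face of $\mathbf T$ with $\dim F'>2m$. The span of $\mathbf BF'$ contains a unit vector $\mathbf e$ with $\mathbf P\mathbf e=0$. If $F=F'$, then $\mathbf B\mathbf w$ is the projection of $\mathbf g$ onto that span, so
$$|\langle\mathbf g,\mathbf e\rangle|=|\langle\mathbf B\mathbf w,\mathbf e\rangle|\le\eta\|\mathbf w\|\le\eta K\|\mathbf B\mathbf w\|\le\eta K\|\mathbf g\|.$$
The probability of this inequality does not depend on $\mathbf e$ and tends to zero with $\eta$.

There are finitely many words and faces. Hence
$$P_{\rm rec}(\mathbf A)\le\liminf_{\eta\to0}\mathbb P(\dim F\le2m)\le3e^{-n\epsilon^2/2}.\qquad∎$$

*Proof of Theorem 3.2(b).* For a minimizer $\tilde{\mathbf x}$, let $J$ be the set of indices $i$ such that $\tilde x_i$ lies on an edge not containing $x_{0,i}$. Choose $\tilde{\mathbf x}$ to maximize $|J|$.

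Suppose a nonzero $\mathbf v\in\ker\mathbf A\cap\mathbf T$ vanishes on $J$. Moving from $\tilde{\mathbf x}$ along $\mathbf v$ preserves the objective and respects every edge through a transmitted symbol. Since $\mathbf S$ is bounded, a further entry eventually reaches some other edge. This contradicts maximality. So (2) holds for the system obtained by deleting the symbols in $J$.

Choose $\epsilon,\gamma>0$ with $\delta/(1-\gamma)\le\delta_{\rm opt}-\epsilon$. By Theorem 3.1(a), the probability that (2) holds after some deletion of at most $\gamma n$ symbols is at most
$$3e^{-(1-\gamma)n\epsilon^2/2}\sum_{l\le\gamma n}\binom nl.$$
This decays exponentially once $\gamma$ is small enough. ∎

### 4.3. An optimal channel

The construction uses the classical sign-change property of Vandermonde matrices, as in [11].

**Lemma 4.2.** *Let $\Sigma_1,\dots,\Sigma_n$ be i.i.d. subsets of $\{+,-\}$ that contain $+$ with probability $p>0$ and $-$ with probability $q$. Let $d\ge n(\mathrm{hm}(p,q)+\epsilon)+2$ be an integer. With probability at least $1-e^{-n\epsilon^2/2}$, the only $\mathbf u\in\mathbb R^n$ such that*
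$$\sum_ii^lu_i=0\quad(0\le l<d),\qquad \operatorname{sign}u_i\in\Sigma_i\ \text{ whenever }u_i\ne0,$$
*is $\mathbf u=0$.*

*Proof.* A nonzero solution has at least $d$ sign changes. Otherwise some polynomial $f$ of degree less than $d$ would have $f(i)u_i>0$ whenever $u_i\ne0$, contradicting the equations.

Let $\ell$ be the greatest length of an alternating sequence of signs chosen from the sets $\Sigma_i$ at increasing indices. It suffices to show that $\ell\le d$. If $q=0$, then $\ell\le1$.

Otherwise scan the indices in order, greedily picking $+,-,+,\dots$. This picks $\ell'\ge\ell-1$ signs. Pay $1/p$ for each $+$ picked and $1/q$ for each $-$. The expected payment at every index is one, so
$$\Big(\frac1p+\frac1q\Big)\,\mathbb E\lfloor\ell'/2\rfloor\le n.$$
It follows that $\mathbb E\ell\le n\,\mathrm{hm}(p,q)+2$. Changing one $\Sigma_i$ changes $\ell$ by at most two, and the bounded differences inequality [19] completes the proof. ∎

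*Proof of Theorem 3.1(b).* Choose a generic unit vector $\omega$ with $\rho(\omega)=\rho_+$, so that $\rho(-\omega)=\rho_-$. Put
$$d_1=\lceil n(1-\kappa+\epsilon)\rceil+2,\qquad d_2=\lceil n(\mathrm{hm}(\rho_+,\rho_-)+\epsilon)\rceil+2.$$
Then $d_1+d_2\le2m$. Let the real outputs of $\mathbf A$, padded with zeros, be
$$\sum_ii^l\langle x_i,j\omega\rangle\quad(0\le l<d_1),\qquad \sum_ii^l\langle x_i,\omega\rangle\quad(0\le l<d_2). \tag{14}$$

Let $\mathbf w\in\ker\mathbf A\cap\mathbf T$ and write $w_i=u_i\,j\omega+v_i\,\omega$ with $u_i,v_i$ real. The sign $u_i>0$ is excluded when $j\omega\in T_i^\circ$, and $u_i<0$ is excluded when $-j\omega\in T_i^\circ$. By (3), Lemma 4.2 applies with $p=q=1-\kappa$ and gives $\mathbf u=0$.

Now $v_i>0$ requires $\omega\in T_i$, and $v_i<0$ requires $-\omega\in T_i$. Lemma 4.2 with $(p,q)=(\rho_+,\rho_-)$ gives $\mathbf v=0$. Each application fails with probability at most $e^{-n\epsilon^2/2}$. ∎

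For Remark 2, use (14) with $\omega=j$ and the row counts $d_1,d_2$ of CHR, and apply the same argument to $\mathbf w=\mathbf x-\mathbf x_0$ with $\mathbf x$ in the product of discs. The first stage has $p=q=1-1/N$ and determines all real parts. A point of the disc with real part $\pm1$ is then determined completely. The second stage therefore has $p=q=1/2-1/N$, and the resulting ratio is $3/4-1/N$.

### 4.4. Precoding for the Rayleigh channel

*Proof of Theorem 3.2(a).* Put $\epsilon=\min\{(\delta-\delta_{\rm opt})/4,\,1/2\}$. By Theorem 3.1(b), there is a channel $\mathbf A_0:\mathbb C^{n_0}\to\mathbb C^{m_0}$ with
$$m_0\le(\delta_{\rm opt}+\epsilon)n_0,\qquad P_{\rm rec}(\mathbf A_0)\ge1-\epsilon.$$
We may assume $m_0\le n_0$, since otherwise we can use the identity. Choose a real orthogonal map $\mathbf O$ that sends the row space of $\mathbf A_0$ into $\mathbb C^{m_0}\times\{0\}$, and put
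$$\mathbf V=\mathrm{diag}(\mathbf I_{m_0},\eta\mathbf I_{n_0-m_0})\,\mathbf O.$$

Call a block of $\mathbf x_0$ *good* if $\mathbf A_0$ stably recovers it. There are finitely many good words. So there is a $K$, independent of $\eta$, such that on the cone of any good block the last $n_0-m_0$ entries of $\mathbf O\mathbf w$ have norm at most $K$ times that of the first $m_0$.

Let $J$ contain the first $m_0$ indices of each good block and all indices of the other blocks. Except with exponentially small probability, $|J|\le(\delta_{\rm opt}+3\epsilon)n\le(\delta-\epsilon)n$. The set $J$ is independent of $\mathbf G$. The standard bounds on extreme singular values of complex Gaussian matrices [20] give
$$s_{\min}(\mathbf G_J)\ge c_1:=\tfrac12\big(\sqrt\delta-\sqrt{\delta-\epsilon}\big),\qquad \|\mathbf G\|\le C_1:=\sqrt\delta+2,$$
again except with exponentially small probability.

For $\mathbf w\in\mathbf T$, the precoded vector $\mathbf u=\mathrm{diag}(\mathbf V,\dots,\mathbf V)\mathbf w$ satisfies $\|\mathbf u_{J^c}\|\le K\eta\|\mathbf u_J\|$ and $\|\mathbf u\|\ge\eta\|\mathbf w\|$. Fix $\eta\in(0,1]$ with $C_1K\eta\le c_1/2$. Then
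$$\|\mathbf A\mathbf w\|\ge(c_1-C_1K\eta)\|\mathbf u_J\|\ge\frac{c_1\eta}{2(1+K\eta)}\|\mathbf w\|.$$
Together with $\|\mathbf A(\tilde{\mathbf x}-\mathbf x_0)\|\le\|\mathbf z\|$, this proves the error bound.

A wrong decision requires $|\tilde x_i-x_{0,i}|$ to be at least half the minimum distance of $\mathcal D$. Since $\mathbb E\|\mathbf z\|^2=m\sigma^2$, the bound on $P_e$ follows. ∎

### 4.5. Complex-linear designs

*Proof of Theorem 3.3.* It suffices to construct, for each ratio above $\delta_{\mathbb C}$, complex-linear channels with $P_{\rm rec}\to1$. Section 4.4 then applies with $\mathbf O$ unitary.

Put $k=n-m$ and $\zeta=-e^{j/n^2}$. For a large real $t$, choose $\mathbf A$ with kernel
$$\big\{(\zeta^{-i}f(t^i))_{i=1}^n:\ f\text{ a complex polynomial of degree less than }k\big\}.$$
Write $U_i=\zeta^iT_i$. Recovery fails exactly when some $f\ne0$ has $f(t^i)\in U_i$ for all $i$.

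*Step 1: two pointers.* Let $[\alpha_1,\beta_1]$ be an interval of arguments that describes $U_1$. For $i\ge2$ define
$$\alpha_i=\min\Big(\alpha_{i-1}+\pi,\ \min\{\theta\ge\alpha_{i-1}:e^{j\theta}\in U_i\}\Big),$$
$$\beta_i=\max\Big(\beta_{i-1}-\pi,\ \max\{\theta\le\beta_{i-1}:e^{j\theta}\in U_i\}\Big).$$
We claim that every word with $\alpha_n-\beta_n>2\pi k$ is stably recovered once $t$ is large enough.

Suppose recovery of a word fails along a sequence $t\to\infty$, with polynomials $f(s)=\sum_{l<k}c_ls^l$. Pass to a subsequence on which
$$\frac{c_lt^{il}}{\max_{l'}|c_{l'}|t^{il'}}\to b_{il},\qquad \frac{c_l}{|c_l|}\to\omega_l,$$
where $c_l/|c_l|$ is read as $1$ if $c_l=0$. Then $\sum_lb_{il}\in U_i$, and each nonzero $b_{il}$ has direction $\omega_l$.

Let $l_i$ be the largest $l$ with $b_{il}\ne0$. Passing from $i-1$ to $i$ multiplies the $l$-th monomial by $t^l$. Hence $b_{il}=0$ for $l<l_{i-1}$.

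Choose arguments $\theta_l$ of $\omega_l$ with $\theta_0\in[\alpha_1,\alpha_1+2\pi)$ and $\theta_{l+1}\in[\theta_l,\theta_l+2\pi)$. We show by induction that $\theta_{l_i}\ge\alpha_i$. This is clear for $i=1$. If it holds at $i-1$ and fails at $i$, every nonzero $b_{il}$ has its argument in $[\alpha_{i-1},\alpha_i)$. This half-open arc has length at most $\pi$ and misses $U_i$. The sum $\sum_lb_{il}$ is then nonzero, with its argument in the same arc, which is a contradiction.

The mirror argument applies to the decreasing arguments $\theta_l-2\pi(l+1)$ and gives $\theta_{l_i}-2\pi(l_i+1)\le\beta_i$. Hence $\alpha_n-\beta_n\le2\pi k$, which proves the claim. There are finitely many words, so one value of $t$ serves for all of them.

*Step 2: the speed of the pointers.* Measure angles in units of $\pi/N$. Each $U_i$ has opening $\tau=N$ for CR and $\tau=N-2$ for CHR. For each pointer, the *entry ray* of $U_i$ is the boundary ray through which its direction of travel enters $U_i$. A pointer always lies on, or opposite to, the entry ray of an earlier cone.

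For large $n$, the distance to the next entry ray is therefore $s+\epsilon'$ with $0\le s<2N$ for $\alpha$. For $\beta$ it is $s-\epsilon'$ with $0<s\le2N$. Here $0<\epsilon'=O(1/n)$. Given the past, the integer $s$ is uniform over the $N$ values of one parity.

Since $N$ is odd, there are three cases.

* If the distance is below $N$, the pointer moves to the entry ray, and the next parity is odd.
* If it lies between $N$ and $2N-\tau$, the pointer moves by $N$, and the parity is unchanged.
* If it exceeds $2N-\tau$, the pointer is already inside $U_i$ and stays, and the parity changes.

So the parity is a two-state Markov chain. The terms $\epsilon'$ contribute $O(1)$ to the total movement. Ignoring them and summing over $s$ gives the following table, in which $a$ is $4N$ times the mean step and $\nu$ is the probability that the parity changes.

| Pointer | $a_{\rm odd}$ | $\nu_{\rm odd}$ | $a_{\rm even}$ | $\nu_{\rm even}$ |
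|---|---|---|---|---|
| CR, $\alpha$ | $(N-1)^2$ | $\frac{N+1}{2N}$ | $N^2-1$ | $1$ |
| CR, $\beta$ | $(N+1)^2$ | $\frac{N-1}{2N}$ | $N^2-1$ | $1$ |
| CHR, $\alpha$ | $(N+1)^2$ | $\frac{N-1}{2N}$ | $N^2+4N-1$ | $\frac{N-1}{N}$ |
| CHR, $\beta$ | $N^2+6N+1$ | $\frac{N-3}{2N}$ | $N^2+4N-1$ | $\frac{N-1}{N}$ |

Each chain has a unique stationary law. By the law of large numbers, in probability,
$$\frac{\alpha_n-\beta_n}{2\pi n}\to\frac1{8N^2}\sum_{\text{two pointers}}\frac{\nu_{\rm even}\,a_{\rm odd}+\nu_{\rm odd}\,a_{\rm even}}{\nu_{\rm odd}+\nu_{\rm even}}=1-\delta_{\mathbb C},$$
with $\delta_{\mathbb C}$ as in (8). If $m/n\to\delta>\delta_{\mathbb C}$, then $\alpha_n-\beta_n>2\pi k$ with probability tending to one, and Step 1 completes the proof. ∎
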